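# Exact Worst-Case Lap Time for Convoy Monitoring with Finite Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly an aerial agent can be guaranteed to circle a moving convoy while staying outside its convex hull. The agent has unit speed and a directly commanded heading, the targets have speed at most $v<1$, and the hull has perimeter at most $P$. The number of targets is unrestricted and the road may cross itself. We prove an explicit lower bound $T^*$ on the worst-case mean time per lap, valid even for an agent that knows the whole future. The extremal convoy is bounded by two involutes of a circle and a segment. A guidance law with a finite preview of the target motion comes arbitrarily close to $T^*$, for every $v<1$ and every stand-off distance. Without preview, we come within a factor $1+O(v^2)$ as $v\to0$ and $1+o(1)$ as $v\to1$.

## I. Introduction

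We consider an aerial agent that must repeatedly fly around a convoy of ground targets. Borkar, Borkar and Sinha [1] guide such an agent along a moving ellipse that encloses the convoy. They prefer ellipses to circles because less distance is flown, and they assume that the agent is much faster than the targets. We ask how far this economy can be taken when the orbit, the guidance law and the speed ratio are all arbitrary.

For a stationary convoy, the best distance per lap is the perimeter $P$ of its convex hull. A moving convoy can advance its boundary ahead of the agent and withdraw it behind, so that every lap is longer than the hull ever is. We find the exact worst-case cost of this effect for an agent with finite preview. With speed ratio $v$ and no stand-off, the distance per lap is $2\pi P/p(v)$, where $p$ is the elementary function (1) below. This equals $P(1+\pi v/2+O(v^2))$ for slow targets and is asymptotic to $\pi P/(1-v)$ for fast ones. The lower bound covers every scheme that keeps the agent outside the hull. It uses a convoy with many targets on a specially designed road.

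The works closest to ours are [1] and its multi-agent sequel [2]. Both assume a large speed advantage, and neither gives a lower bound on the lap time. Circular stand-off orbits with compensation for target motion appear in [3], minimum enclosing circles in [4], and tight circumnavigation of moving groups in [5]. Convex tours of bounded curvature around a stationary obstacle are studied in [6]. Going around a rigid formation that marches in a straight line is Sam Loyd's classical courier puzzle. We know of no earlier determination of the worst-case lap time for a group that can turn and deform.

Several ingredients come from elsewhere. Flying straight between contacts with slower obstacles is familiar from time-minimal motion planning [7], and our test for a safe heading is akin to a velocity obstacle [8]. The lower bound uses a critical circle outside which a given angular speed cannot be matched, as in the lady-in-the-lake problem (see [9]). Minkowski averages of rotated convex sets are Hadwiger's rotation means [10]. Here we apply them to the hull as seen from the agent at its successive contacts.

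Section II formulates the problem and proves the lower bound. Section III gives the matching guidance law, followed by versions with a bounded turn rate and without preview. Section IV evaluates the bounds. Two geometric lemmas are proved in the Appendix.

## II. A Lower Bound for Convoy Encirclement

We identify the plane with $\mathbb C$, write $\langle\cdot,\cdot\rangle$ for the real inner product, and put $u(\theta)=e^{i\theta}$. The support function of a compact convex set $C$ is $h_C(\theta)=\max_{y\in C}\langle y,u(\theta)\rangle$. We use the following standard facts [10]:

- Support functions add under Minkowski sums, and $\operatorname{per}C=\int_0^{2\pi}h_C$.
- The Hausdorff distance between $C$ and $C'$ is $\max|h_C-h_{C'}|$.
- A uniformly bounded sequence of compact convex sets has a convergent subsequence.
- A continuous $2\pi$-periodic function $h$ is a support function if and only if $h+h''\ge0$ as a distribution.

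Time is scaled so that the agent has speed at most $1$. Fix $v\in(0,1)$, $P>0$ and a stand-off distance $d\ge0$, and put $\alpha=\arcsin v$.

A *group* is a finite family of $v$-Lipschitz target trajectories $z_1,\dots,z_N:[0,\infty)\to\mathbb C$ whose convex hull $K(t)$ always has perimeter at most $P$. A group is a *convoy* if $z_j(t)=z(t+j\tau)$ for one curve $z$ of constant speed and one headway $\tau>0$. Our lower bound uses convoys, while our upper bounds hold for all groups.

An agent trajectory $x$ is *admissible* if it is $1$-Lipschitz and $\operatorname{dist}(x(t),K(t))>d$ for all $t\ge0$. The agent chooses its starting point. As in the idealized analysis of [1], its heading is commanded directly, except in Section III-B.

Let $\Theta(t)$ be a continuous argument of $x(t)-z_1(t)$. Laps are flown counter-clockwise, and the *lap time* is
$$T(x)=\frac{2\pi}{\liminf_{t\to\infty}\Theta(t)/t},$$
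with $T(x)=\infty$ if the denominator is not positive. Replacing $z_1$ by another continuously moving point of $K(t)$ changes $\Theta$ by a bounded amount, because the two bearings are never opposite.

Put $\sigma_1=\alpha+\cot\alpha$ and
$$p(v)=\begin{cases}2v+2(\pi-\alpha)\cos\alpha-v(\pi-\alpha)^2,&\sigma_1\ge\pi,\\[2pt] (1-v^2)/v-2v\cos\sigma_1,&\sigma_1\le\pi.\end{cases}\tag{1}$$
The first case is $v\le0.336\ldots$. By Lemma 2 of the Appendix, $p$ decreases continuously from $2\pi$ to $0$. Hence the left side of
$$(R-d)\,p\!\left(\frac{vR}{R-d}\right)=P\tag{2}$$
increases strictly from $0$ to $\infty$ on $R>d/(1-v)$. Let $R^*$ be the solution of (2), and define
$$T^*=T^*(v,P,d)=2\pi R^*.$$
This is continuous in $d$, and equals $2\pi P/p(v)$ when $d=0$.

**Proposition 1.** *For every $T<T^*$ there is a convoy for which every admissible trajectory has lap time at least $T$.*

*Proof.* We may assume $R=T/2\pi>d/(1-v)$. Rescale length and time by the same factor so that $R=1$. Then $1-d>v$ and $(1-d)p(v/(1-d))<P$. By continuity we can choose $r>1-d$ and $0<b<v$ with $r\,p(b/r)\le P$. Let $M=rM_{b/r}$, where $M_{b/r}$ is the body of Lemma 1. Thus $\operatorname{per}M\le P$.

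*The road.* Write a non-corner point of $\partial M$, with outward normal $u$, as $(h+iq)u$. By Lemma 1(a), $|q|\le b$, and either $h\ge0$ or $h^2+q^2\le b^2$. So for $v'\in(b,v]$ the quantity
$$w=h+\sqrt{v'^2-q^2}$$
is bounded below on $\partial M$ by a positive constant.

Let $\zeta(t)$ run clockwise around $\partial M$ with speed $w$, so that $\dot\zeta=-iwu$. Its period $T_0=\oint ds/w$ is continuous and strictly decreasing in $v'$. Choose $v'$ so that $T_0/2\pi$ is irrational. The curve $z(t)=e^{it}\zeta(t)$ has constant speed, since almost everywhere
$$|\dot z|=|\dot\zeta+i\zeta|=|-q+i(h-w)|=v'.$$

*The convoy.* Put
$$z_j(t)=z(t+2\pi j)=e^{it}\zeta(t+2\pi j),\qquad j=1,\dots,N.$$
Then $K(t)\subset e^{it}M$, so the perimeter bound holds.

Fix a real $c$ with $1-d<c<r$. By Lemma 1(a), $c$ is interior to $M$. The multiples of $2\pi$ are dense modulo $T_0$. Hence, given $\epsilon>0$ and $N$ large, the points $\zeta(t+2\pi j)$ are $\epsilon$-dense in $\partial M$ for every $t$. The support function of $e^{-it}K(t)$ is then at least $h_M-\epsilon$. For small $\epsilon$, the set $e^{-it}K(t)$ therefore contains a fixed disc about $c$ at all times.

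*The barrier.* Let $x$ be admissible and put $\xi=e^{-it}x$. Then $|\xi-c|>d$. Whenever $\xi$ lies on the ray $[c,\infty)$, we thus have $\xi>c+d>1$. Near any such time,
$$\frac{d}{dt}\operatorname{Im}\xi=\operatorname{Im}(e^{-it}\dot x)-\operatorname{Re}\xi\le1-\operatorname{Re}\xi<0$$
almost everywhere. A continuous argument of $\xi-c$ can therefore cross a multiple of $2\pi$ only downwards, so it never exceeds its initial value by more than $2\pi$.

The bearing of $x$ from $e^{it}c\in K(t)$ is this argument plus $t$. Hence $\Theta(t)\le t+O(1)$, and the lap time is at least $2\pi$. ∎

**Remark 1.** Corners in the road are not essential. Convolving $\zeta$ with a narrow smooth probability density keeps it in $M$ and preserves $|\dot\zeta+i\zeta|\le v$. So the bound also holds for $C^\infty$ motions along a common path at speed at most $v$. The construction does use a large $N$, and it allows the road to cross itself.

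**Remark 2.** For groups, the bound survives if the agent may choose its sense of rotation, that is, if $|\Theta|$ replaces $\Theta$ in $T(x)$. Run the above motion alternately forwards and backwards, on intervals whose lengths, divided by their starting times, tend to infinity. The disc about $c$ gives $\Theta(t)=O(t)$. If the lap time is finite, $\Theta$ eventually has one sign. At the ends of the intervals on which the hull rotates in that sense, the barrier gives $|\Theta(t)|\le(1+o(1))t$.

## III. Guidance Strategies

A guidance law has *preview $H$* if its trajectory on $[0,t]$ depends only on the target motion on $[0,t+H]$. The propositions of this section have strict inequalities that are continuous in $d$, so we may enlarge $d$ slightly before starting. We therefore assume $d>0$ in their proofs, and it suffices to keep the agent at distance at least $d$ from the hull.

### A. An optimal law with finite preview

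The agent will cycle through $n$ equally spaced headings. It switches to the next one as soon as straight flight in that direction would leave the whole group on its left.

Keep the targets at rest for $t<0$. A *virtual target* is a trajectory $z(t)=\sum_j a_jz_j(t)+y_0$, with constant weights $a_j\ge0$, $\sum a_j=1$, and a constant $|y_0|\le d$. Virtual targets are $v$-Lipschitz. At time $t$ they fill the closed $d$-neighbourhood $K_d(t)$ of $K(t)$, whose diameter is at most $D=P/2+2d$.

Choose $n$ with $\eta=2\pi/n<\pi/2-\alpha$, and put
$$u_k=u(k\eta),\qquad e_k=iu_k,\qquad H_n=\frac{D}{\cos\eta-v}.$$
A *$k$-flight* is a motion $\ell(t)=y+te_k$, $t\in\mathbb R$.

For a virtual target $z$, the velocity of $z(t)-te_k$ makes an angle at most $\alpha$ with $-e_k$, and its $e_k$-component is at most $v-1$. This curve is therefore the graph, over the whole $e_k$-axis, of a $(\tan\alpha)$-Lipschitz function $f_z$. In particular there is exactly one *passing time*, at which $\langle z-\ell,e_k\rangle=0$.

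The *clearance* of $\ell$ is the least value of $\langle\ell-z,u_k\rangle$ at the passing time, over all virtual targets:
$$g_k(\ell)=\langle y,u_k\rangle-\max_z f_z(\langle y,e_k\rangle).\tag{3}$$
The maximum is attained, because the parameters of $z$ range over a compact set.

Call $\ell$ *clear* if $g_k(\ell)\ge0$, and *tight* if $g_k(\ell)=0$. A tight flight has a *contact*, meaning a time $s$ with $\ell(s)\in K_d(s)$. By the Lipschitz bound on $f_z$, a clear flight satisfies
$$\langle z(t)-\ell(t),u_k\rangle\le\tan\alpha\,\big|\langle z(t)-\ell(t),e_k\rangle\big|\quad\text{for all }z,t.\tag{4}$$
A clear flight keeps distance at least $d$ from $K(t)$. Otherwise $\ell(t)+\epsilon u_k$ would lie in $K_d(t)$ for some $\epsilon>0$, contrary to (4).

We also have
$$\begin{aligned}e_k-e_{k+1}&=\sin\eta\,u_k+(1-\cos\eta)e_k\\&=\sin\eta\,u_{k+1}-(1-\cos\eta)e_{k+1},\end{aligned}\tag{5}$$
and the choice of $\eta$ gives
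$$c_\eta:=\sin\eta-(1-\cos\eta)\tan\alpha>0.\tag{6}$$

Given a $k$-flight $\ell$, let $\ell^\tau$ be the $(k+1)$-flight that meets it at time $\tau$:
$$\ell^\tau(t)=y+\tau(e_k-e_{k+1})+te_{k+1}.$$
By (3), (5) and (6), the continuous function $\tau\mapsto g_{k+1}(\ell^\tau)$ increases at rate at least $c_\eta$. It has exactly one zero, which we call $\tau^*(\ell)$.

> **Algorithm 1: Tangent flights**
>
> 1. Set $t_0=s_0=-H_n$. Let $\ell_0$ be a $0$-flight such that $\ell_0(s_0)$ maximizes $\langle\cdot,u_0\rangle$ over $K_d(0)$.
> 2. For $k\ge0$, set $t_{k+1}=\tau^*(\ell_k)$ and $\ell_{k+1}=\ell_k^{\,t_{k+1}}$. Let $s_{k+1}$ be the first contact of $\ell_{k+1}$.
> 3. On the leg $[t_k,t_{k+1}]$, set $x(t)=\ell_k(t)$.

The flight $\ell_0$ is tight, because it passes every virtual target while the group is still at rest. All later flights are tight by construction. The part of $x$ before time $0$ serves only to compute the starting point.

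**Proposition 2.** *Let $T>T^*$ and $H>(P/2+2d)/(1-v)$. There is a guidance law with preview $H$ which, for every group, produces an admissible unit-speed trajectory with lap time at most $T$.*

Together with Proposition 1, this shows that $T^*$ is the exact worst-case lap time with preview $H$, and that a longer preview does not lower it.

*Proof.* We show that Algorithm 1 works for all large $n$.

*Step 1: order of the contacts.* We have
$$\ell_k(s)-\ell_{k+1}(s)=(s-t_{k+1})(e_k-e_{k+1}).$$
Suppose $\ell_k(s)=z(s)$ for a virtual target $z$ and some $s>t_{k+1}$. Then $z(s)-\ell_{k+1}(s)$ is a positive multiple of $e_k-e_{k+1}$. By (5) and (6), this violates (4) for $\ell_{k+1}$. In the same way, a contact of $\ell_{k+1}$ before $t_{k+1}$ violates (4) for $\ell_k$. The argument uses only that both flights are clear. It gives
$$t_k\le s_k\le t_{k+1}.\tag{7}$$

*Step 2: counting laps.* By (4), on leg $k$ the vector $x-z_1$ makes an angle at most $\pi/2+\alpha$ with $u_k$. Since $\pi/2+\alpha+\eta<\pi$, induction on $k$ shows that a suitable branch of $\Theta$ satisfies
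$$|\Theta(t)-k\eta|\le\pi/2+\alpha<\pi\quad\text{on leg }k.\tag{8}$$
Also $|\dot\Theta|\le2/d$. Hence $t_k\to\infty$, and $x$ is defined for all $t\ge0$.

*Step 3: preview.* Put $x_k=x(s_k)$ and $\Delta_k=s_{k+1}-s_k$. At time $s_k$, every virtual target is within $D$ of $x_k$. An agent with heading $e_k$ or $e_{k+1}$ gains on each of them, in the direction $e_{k+1}$, at rate at least $\cos\eta-v$.

It follows that $\Delta_k\le H_n$. It also follows that, for $\tau\in[s_k,s_k+H_n]$, all passing times of $\ell_k^\tau$ are at most $s_k+H_n$. So $t_{k+1}$ and $s_{k+1}$ are determined by the target motion up to time $s_k+H_n$. The law has preview $H_n$, which is less than $H$ for large $n$.

*Step 4: averaging.* Consider the hull as seen from the agent at its $k$th contact,
$$C_k=e^{-ik\eta}\big(K(s_k)-x_k\big).$$
These sets are uniformly bounded, with $\operatorname{per}C_k\le P$ and $\operatorname{dist}(0,C_k)\le d$.

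By (7), only the headings $e_k$ and $e_{k+1}$ are used between $s_k$ and $s_{k+1}$. Thus $|x_{k+1}-x_k-\Delta_ke_k|\le\eta\Delta_k$. Meanwhile the hull moves by at most $v\Delta_k$ in the Hausdorff distance $d_H$. Therefore
$$d_H\big(e^{i\eta}C_{k+1},\,C_k-i\Delta_k\big)\le(v+\eta)\Delta_k.\tag{9}$$

Let $\rho=\limsup_m s_m/(m\eta)$, which is finite by Step 3. By (8), $T(x)\le2\pi\rho$. Put $R=T/2\pi>R^*$, and suppose that $\rho>R$.

Choose a subsequence of $m$ along which $s_m/(m\eta)\to\rho$ and the Minkowski means $\frac1m\sum_{k<m}C_k$ converge to a set $C$. The means of the $C_{k+1}$ have the same limit. Averaging (9) gives
$$d_H(e^{i\eta}C,\,C-i\eta\rho)\le(v+\eta)\eta\rho.$$
Put $L_n=1+C/\rho$. Since $|e^{i\eta}-1-i\eta|\le\eta^2$, we obtain
$$|h_{L_n}(\theta+\eta)-h_{L_n}(\theta)|\le(v+2\eta)\eta\quad\text{for all }\theta,\tag{10}$$
$$\operatorname{per}L_n\le P/R,\qquad\operatorname{dist}(1,L_n)\le d/R.\tag{11}$$

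*Step 5: comparison with the extremal body.* Suppose that $\rho>R$ occurs for arbitrarily large $n$, with groups that may depend on $n$. By (11) the sets $L_n$ are uniformly bounded, so a subsequence converges to a set $L$ that also satisfies (11). Iterating (10) and passing to the limit shows that $h_L$ is $v$-Lipschitz.

The set $L$ contains a point of modulus $r\ge1-d/R>v$. By Lemma 1(b), it contains a rotated copy of $rM_{v/r}$. Since $p$ is decreasing and $R>R^*$,
$$\frac PR\ge\operatorname{per}L\ge r\,p\!\left(\frac vr\right)\ge\frac{R-d}{R}\,p\!\left(\frac{vR}{R-d}\right)>\frac PR.$$
This is a contradiction. So for all large $n$ and all groups, $\rho\le R$ and $T(x)\le T$. ∎

### B. Bounded turn rate

Suppose now that the turn rate is limited to $\omega_{max}=1/\mathcal R_A$. Proposition 1 still applies. The next result shows that, for fixed $v$ and $d/P$, it remains asymptotically exact as $\mathcal R_A/P\to0$.

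**Proposition 3.** *Let $T>T^*(v,P,d+25\mathcal R_A)$ and $\epsilon>0$. There is a guidance law with finite preview which, for every group, produces an admissible trajectory with speed in $[1-\epsilon,1]$, turn rate at most $\omega_{max}$, and lap time at most $T$.*

*Proof.* Take $n$ even and large, and put $\delta=2\mathcal R_A\tan(\eta/2)$. In Algorithm 1 use
$$t_{k+1}=\max\{\tau^*(\ell_k),\,t_k+\delta\}.$$
All flights are clear, so (8) holds. By Step 1, each tight flight has a contact $s_k$ on its own leg. If $\ell_k$ is not tight, then $t_k=t_{k-1}+\delta$, and we set $s_k=t_k$.

We claim that $\operatorname{dist}(x(s_k),K_d(s_k))\le25\mathcal R_A$ for every $k$. Suppose this fails for some $k$, so that $\ell_k$ is not tight. Put $m=3n/2$. For large $n$ we have $m\delta\le9.45\mathcal R_A$. The distance to $K_d$ changes at rate at most $2$, so it exceeds $6.1\mathcal R_A$ at all times within $m\delta$ of $t_k$.

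Leg $k-1$ lasts $\delta$ and hence has no contact. So $\ell_{k-1}$ is not tight, $k-1\ge1$, and leg $k-2$ also lasts $\delta$. Repeating this gives $t_{k-m}=t_k-m\delta$. By (8), $\Theta$ increases by more than $m\eta-2\pi=\pi$ on $[t_{k-m},t_k]$. But its change there is at most $2\cdot9.45/6.1<\pi$. This proves the claim.

Step 3 now holds with $D+50\mathcal R_A$ in place of $D$. Steps 4 and 5 hold with $d+25\mathcal R_A$ in place of $d$. Thus the preview is finite and $T(x)\le T$.

Finally, fly $\tilde x(t)=\delta^{-1}\int_{t-\delta}^tx$. Every leg lasts at least $\delta$, so the velocity of $\tilde x$ lies on a segment $[e_k,e_{k+1}]$. Its speed is at least $\cos(\eta/2)$ and its acceleration is at most $2\sin(\eta/2)/\delta$. Hence its turn rate is at most $1/\mathcal R_A$. For large $n$, the error $|\tilde x-x|\le\delta$ is absorbed by the initial enlargement of $d$ and does not affect the lap time. ∎

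### C. Guidance without preview

Here we keep the architecture of [1]: an orbit is computed from the current target positions, and the agent follows it. The agent also uses the current target velocities.

The simplest orbit is the compensated circle of [3], $x=z_1+r\,u(\theta)$ with $r>P/2+d$. At unit speed,
$$r\dot\theta=\sqrt{1-\langle\dot z_1,u(\theta)\rangle^2}-\langle\dot z_1,iu(\theta)\rangle\ge1-v.$$
So the lap time can be kept below any number greater than
$$T_{\rm circ}=\frac{\pi P+2\pi d}{1-v}.\tag{12}$$

For slow targets a much better orbit comes from averaging slightly rotated copies of the hull. Write $h(\theta,t)=h_{K(t)}(\theta)$, and for $\beta\in(0,\pi/2]$ let the orbit have support function
$$G(\theta,t)=d+\frac1{2\sin\beta}\int_{-\beta}^{\beta}h(\theta+\sigma,t)\,d\sigma.$$
Integrating $h(\theta+\sigma,t)\ge\langle y,u(\theta+\sigma)\rangle$ for $y\in K(t)$ shows that $G\ge h+d$. Put $\kappa=\beta/\sin\beta$ and
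$$\lambda=\min\left\{1-\frac{\kappa v(\pi-\beta)}2,\ \sqrt{1-\kappa^2v^2}-\frac{\kappa v(\pi-\beta)^2}{2\pi}\right\}.$$

**Proposition 4.** *Suppose that $\sin\beta\ge v\sqrt{1+\beta^2}$ and $\lambda>0$, and let*
$$T>T_\beta:=\frac{\kappa P+2\pi d}{\lambda}.\tag{13}$$
*There is a guidance law without preview which, for every group, produces an admissible unit-speed trajectory with lap time at most $T$.*

*Proof.* Subscripts $t$ and $\theta$ denote partial derivatives. For almost every $t$, the derivative $h_t(\cdot,t)$ exists almost everywhere and $|h_t|\le v$. At such times, integrals of $h$ over angles can be differentiated under the integral sign. In particular $G_t$ is Lipschitz in $\theta$, and $|G_t|\le\kappa v<1$.

*The law.* Put $\Gamma(\theta,t)=\int_0^\theta G(\phi,t)\,d\phi$ and $S=\Gamma+G_\theta$. Since $G-d$ is a support function, $S_\theta=G+G_{\theta\theta}\ge d$. So $\theta$ is a Lipschitz function of $S$, locally Lipschitz in $t$. By Carathéodory's theorem,
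$$\dot S=\Gamma_t+\sqrt{1-G_t^2},\qquad\theta(0)=0,\tag{14}$$
has a unique global solution. It depends only on the past target motion.

Let the agent be at the orbit point with normal $u(\theta)$:
$$x=(G+iG_\theta)u(\theta)=\big(G+i(S-\Gamma)\big)u(\theta).$$
Differentiating the last expression gives
$$\dot x=\Big(G_t+i\sqrt{1-G_t^2}\Big)u(\theta),$$
so the speed is $1$. Since $\langle x,u(\theta)\rangle\ge h+d$, the stand-off is kept and $\Theta-\theta$ is bounded.

*Monotonicity.* The function $G_\theta=\big(h(\theta+\beta,t)-h(\theta-\beta,t)\big)/(2\sin\beta)$ is $(v/\sin\beta)$-Lipschitz in $t$. At a time when $\dot\theta<0$, we would have
$$\dot S\le\Gamma_t+\frac v{\sin\beta}+d\,\dot\theta<\Gamma_t+\sqrt{1-\kappa^2v^2},$$
by the hypothesis on $\beta$. This contradicts (14), so $\dot\theta\ge0$ almost everywhere.

*A bounded potential.* Let $W$ be the odd continuous $2\pi$-periodic function with
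$$W'(\sigma)=\frac{\mathbf 1_{\{|\sigma|<\beta\}}}{2\sin\beta}-\frac\kappa{2\pi}\qquad(|\sigma|<\pi).$$
Define
$$A(\theta,t)=-\int_{-\pi}^\pi W(\sigma)h(\theta+\sigma,t)\,d\sigma,\qquad U=A+G_\theta=A+S-\Gamma.$$
Translating $K(t)$ by $y$ adds $\langle y,iu(\theta)\rangle$ to $G_\theta$. It subtracts the same amount from $A$, because $\int W\sin\sigma=\int W'\cos\sigma=1$. To bound $U$ we may therefore assume $0\in K(t)$, in which case $|h|\le P/2$. Thus $U$ is bounded.

Integration by parts gives $A_\theta=G-d-\kappa\operatorname{per}K(t)/2\pi$. Along the trajectory,
$$\dot U=A_t+\sqrt{1-G_t^2}-\Big(d+\frac{\kappa\operatorname{per}K(t)}{2\pi}\Big)\dot\theta.\tag{15}$$

*The rate.* Put $\varphi(\sigma)=h_t(\theta+\sigma,t)$, and write $\int_{-\beta}^\beta\varphi=2\beta v\mu$ with $|\mu|\le1$. Then $G_t=\kappa v\mu$, and
$$\int_{-\beta}^\beta\sigma\varphi\,d\sigma\le v\int_{-\beta}^\beta|\sigma+\beta\mu|\,d\sigma-2v\beta^2\mu^2=v\beta^2(1-\mu^2).$$
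On $[-\beta,\beta]$ we have $W=(\pi-\beta)\sigma/(2\pi\sin\beta)$. The integral of $|W|$ over the rest of the period is $\kappa(\pi-\beta)^2/2\pi$. Hence
$$A_t+\sqrt{1-G_t^2}\ge\sqrt{1-\kappa^2v^2\mu^2}-\frac{\kappa v(\pi-\beta)(\pi-\beta\mu^2)}{2\pi}.$$
The right side is concave in $\mu^2\in[0,1]$, and its endpoint values are the two terms defining $\lambda$. So it is at least $\lambda$.

Since $\dot\theta\ge0$ and $\operatorname{per}K(t)\le P$, integrating (15) gives
$$\Big(d+\frac{\kappa P}{2\pi}\Big)\theta(t)\ge\lambda t-O(1).$$
The lap time is therefore at most $T_\beta$. ∎

## IV. Evaluation of the Bounds

We first compare the laws without preview with $T^*$, keeping $P$ and $d$ fixed.

*Slow targets.* For small $v$, the choice $\beta=v+v^3$ is allowed in Proposition 4. It gives $\kappa=1+v^2/6+O(v^4)$ and $\lambda=1-\pi v/2+v^2/2+O(v^3)$. By Lemma 2 and (2),
$$T^*=\frac{P+2\pi d}{1-\pi v/2}+O(v^2).$$
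Hence $T_\beta/T^*=1+O(v^2)$. For $d=0$, the ratio is $1+v^2/6+O(v^3)$. Advance knowledge of the target motion thus improves the worst case by at most a second-order term.

*Fast targets.* As $v\to1$, the argument of $p$ in (2) tends to $1$. By Lemma 2, $P=2\big((1-v)R^*-d\big)(1+o(1))$, so $T_{\rm circ}/T^*\to1$. In this limit no orbit, elliptical or otherwise, improves the worst case of a circle centred on one target by a constant factor.

*All speeds.* For $d=0$, one of the two laws is always within a factor $2$ of $T^*$. For $v\le0.59$ take $\beta=1$. Since $\lambda/\kappa$ is concave in $v$ and $p$ is convex, it suffices to check $2\lambda/\kappa>p/2\pi$ at the endpoints. There it reads $1.68\ldots>1$ and $0.338\ldots>0.253\ldots$. For $v\ge0.59$, the ratio $T_{\rm circ}/T^*=p(v)/(2(1-v))$ is nonincreasing by convexity, and is below $1.95$ at $v=0.59$.

The table gives rounded values of the formulas for $d=0$.

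| $v$ | $T^*/P$ | $T_\beta/P$ | $\beta$ | $T_{\rm circ}/P$ |
|---|---|---|---|---|
| 0.1 | 1.179 | 1.181 | 0.11 | 3.491 |
| 0.2 | 1.417 | 1.429 | 0.22 | 3.927 |
| 0.3 | 1.746 | 1.782 | 0.36 | 4.488 |
| 0.5 | 2.946 | 3.216 | 0.85 | 6.283 |
| 0.9 | 23.18 | – | – | 31.42 |

The simulations of [1] use targets of speed at most 3 m/s and an agent of speed 15 m/s, so $v=0.2$. At this ratio, no scheme that stays outside the hull can guarantee laps shorter than $1.417P$ for all convoys. The law of Proposition 4 guarantees $1.43P$ with no preview.

## V. Conclusions

We have found the exact worst-case lap time around a group of targets of bounded speed and hull perimeter, for an agent with finite preview and a directly commanded heading. The result holds for every speed ratio below one and every stand-off distance. One convex body governs both directions of the proof. Convoys on a single road can imitate its rotation and hold back any agent, and the limiting average of the hulls seen by our guidance law must contain it.

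We have not determined the exact value without preview or with a bounded turn rate. For these cases, Propositions 1, 3 and 4 and the bound (12) give upper and lower estimates. The worst case for a fixed number of targets, or on roads that do not cross themselves, may be smaller than $T^*$ and also remains open.

## Appendix

For $v\in(0,1)$, let $h_v$ be the even $2\pi$-periodic function given on $[0,\pi]$ by
$$h_v(\sigma)=\begin{cases}\cos\sigma,&0\le\sigma\le\alpha,\\ \cos\alpha-v(\sigma-\alpha),&\alpha\le\sigma\le\min(\sigma_1,\pi),\\ -v\sin(\sigma-\sigma_1),&\sigma_1\le\sigma\le\pi.\end{cases}$$
The last piece is absent if $\sigma_1>\pi$. Note that $\sigma_1>\pi/2$, since $\alpha+\cot\alpha$ decreases strictly to $\pi/2$ as $\alpha\to\pi/2$.

**Lemma 1.**

*(a) The function $h_v$ is the support function of a convex body $M_v$ of perimeter $p(v)$. The real interval $(v,1)$ lies in its interior. Apart from three corners, each boundary point has the form $(h+iq)u$, where $u$ is the outward normal, $|q|\le v$, and either $h\ge0$ or $h^2+q^2\le v^2$.*

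*(b) If a compact convex set $C$ contains $1$ and $h_C$ is $v$-Lipschitz, then $C\supset M_v$.*

*Proof.* (a) The function $h_v$ is $C^1$ on $(-\pi,\pi)$. The quantity $h_v+h_v''$ vanishes on the first and third pieces, and equals $h_v\ge0$ on the second. At $\pi$ the derivative jumps upwards, from $-q_0$ to $q_0$. Here $q_0=v$ if $\sigma_1\ge\pi$, and $q_0=v\cos(\pi-\sigma_1)>0$ otherwise. So $h_v$ is a support function.

The boundary consists of two arcs and a segment. The arcs are
$$(h_v(\sigma)+ih_v'(\sigma))u(\sigma),\qquad\alpha\le|\sigma|\le\min(\sigma_1,\pi).$$
They meet at the point $1$ and are involutes of the circle of radius $v$. On them $h\ge0$ and $|q|=v$. The segment is
$$(h_v(\pi)+iq)u(\pi),\qquad|q|\le q_0.$$
If $h_v(\pi)<0$, then $h_v(\pi)^2+q_0^2=v^2$. The segment is vertical and has real part less than $v$, so the triangle that it spans with $1$ contains $(v,1)$ in its interior.

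The perimeter is $2\int_0^\pi h_v$.

*Case 1:* If $\sigma_1\ge\pi$, the integral is $v+(\pi-\alpha)\cos\alpha-v(\pi-\alpha)^2/2$.

*Case 2:* If $\sigma_1<\pi$, it is $v+\cos^2\alpha/(2v)-v(1+\cos\sigma_1)$.

Both cases give (1).

(b) By symmetry it suffices to show $h_C\ge h_v$ on $[0,\pi]$. On the first piece this holds because $1\in C$. On the second it follows from the Lipschitz bound.

Suppose $\sigma_1<\pi$, and choose $y\in C$ with $\langle y,u(\sigma_1)\rangle=h_C(\sigma_1)\ge0$. The function $\langle y,u(\sigma)\rangle$ touches $h_C$ from below at $\sigma_1$, so its derivative $q$ there satisfies $|q|\le v$. For $\sigma\in[\sigma_1,\pi]$ we have $0\le\sigma-\sigma_1<\pi/2$, and hence
$$h_C(\sigma)\ge h_C(\sigma_1)\cos(\sigma-\sigma_1)+q\sin(\sigma-\sigma_1)\ge-v\sin(\sigma-\sigma_1).\qquad∎$$

**Lemma 2.** *The function $p$ is $C^1$, strictly decreasing and convex on $(0,1]$. It satisfies $p(1)=0$, $p'(1)=-2$, and*
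$$p(v)=2\pi-\pi^2v+\pi v^2+O(v^3)\qquad(v\to0).$$

*Proof.* Put $a=\cot\alpha$. We have $d\alpha/dv=1/\cos\alpha$ and $d\sigma_1/d\alpha=-a^2$. Differentiating (1) gives
$$-p'(v)=\begin{cases}(\pi-\alpha)^2,&\sigma_1\ge\pi,\\(a+\sin\sigma_1)^2+(1+\cos\sigma_1)^2,&\sigma_1\le\pi.\end{cases}$$
At $\sigma_1=\pi$ we have $a=\pi-\alpha$, so the two formulas agree for both $p$ and $p'$.

Both expressions for $-p'$ are positive. The first decreases with $\alpha$, and the derivative of the second with respect to $\alpha$ is
$$-2a-2a^3(1+\cos\sigma_1)-2\sin\sigma_1<0.$$
So $p$ is strictly decreasing and convex. At $v=1$ we have $a=0$ and $\sigma_1=\pi/2$, which gives the stated values. The expansion follows from $p(0+)=2\pi$ and $p'(v)=-\pi^2+2\pi v+O(v^2)$. ∎
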